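# A Short Stability Proof for Forced Symmetric Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zelazo, Tanigawa and Schulze gave a gradient control that is exponentially stable near any forced-symmetric isostatic formation, provided that the symmetry group $\Gamma$ acts freely and each vertex orbit induces a connected subgraph. For $n$ agents in the plane, it needs at most $(1+1/|\Gamma|)n$ edges. We give a short, self-contained proof of these results. Stability follows from one Taylor expansion of the potential at the nearest symmetric copy of the target, with no orbit rigidity matrix, error dynamics or rank computation. The argument needs only forced-symmetric infinitesimal rigidity in place of isostaticity. It also shows that agents starting near the target converge to a congruent copy of it.

*Index Terms:* formation control, forced-symmetric rigidity, gradient systems.

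## I. Introduction

A team of agents that must hold a prescribed shape pays for every link along which it senses or communicates. Rigidity theory tells us which links can be dropped. Krick, Broucke and Francis [1] showed that a gradient control locally stabilizes infinitesimally rigid formations, which in the plane have at least $2n-3$ edges. For symmetric targets, Zelazo, Schulze and Tanigawa [2] added a term that pulls the agents into symmetric position. They later showed that one distance constraint per edge orbit is then enough for local exponential stability [3, Thm. 4]. In the plane this brings the number of edges down to $(1+1/|\Gamma|)n$ [3, Thm. 5]. Both theorems assume a free action, connected vertex orbits and a forced-symmetric isostatic target.

The stability proof in [3], the only one we know of for this control, works in the space of errors. It has four ingredients:

1. the theorem of Schulze and Whiteley [4] on the orbit rigidity matrix, which gives that matrix full row rank;
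2. an incidence-type factorization of the symmetry term, and the rank of one of its blocks;
3. a coupled differential equation for the errors, and a description of its equilibria;
4. a uniform eigenvalue bound for the state-dependent matrix of that equation.

Error-space arguments are also available for formations without symmetry. Suttner and Sun [5, Prop. 3.7] obtain a gradient inequality by parametrizing the manifold of feasible edge lengths. Theran, Zelazo, Dewar and Schulze [6] work on the same manifold and return to the agent positions through a trapping lemma.

In this paper we use none of these ingredients. An isostatic framework is both independent and infinitesimally rigid. The proof in [3] rests on the first property, and ours rests on the second. We compare a configuration with the nearest symmetric copy of the target. The displacement between them is orthogonal to the trivial symmetric motions, and by rigidity these are the only directions in which the quadratic part of the potential vanishes. This gives one two-sided inequality, which keeps the agents near the target and makes the potential decay. Only one quadratic form, at one point, has to be examined.

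The analytic tools are standard. Exponential decay from a gradient inequality goes back to Polyak [7]. Expansion at a nearest minimizer is a familiar device for non-isolated minima; see Rebjock and Boumal [8]. Testing the gradient against the displacement from an optimally aligned solution is used in phase retrieval [9], and energy growth transverse to the trivial motions is used in rigidity theory [10]. Our contribution is to observe that, with one averaging over $\Gamma$, these ideas replace the whole error-space analysis of [3]. No result from these papers is needed in our proofs.

Throughout, "local" means that the initial configuration is close to the target or to a symmetric copy of it. We show that a small initial error alone is not sufficient in general. It is sufficient under the supposition with which the proof of [3, Thm. 4] begins.

Section II fixes the notation and the control. Sections III-A and III-B contain the complete proof. Section III-C treats the centroid consensus variant of [3], and Section III-D discusses the initial conditions.

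## II. Preliminaries from Symmetric Rigidity and Formation Control

### A. Symmetric frameworks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph with $n$ vertices. Let $\Gamma$ be a group of automorphisms of $\mathcal G$, and let $\tau:\Gamma\to O(\mathbb R^d)$ be a homomorphism. A vector $x=(x_v)_{v\in\mathcal V}\in\mathbb R^{dn}$, whether of positions or of velocities, is *symmetric* if

$$x_{\gamma(v)}=\tau(\gamma)x_v\qquad\text{for all }\gamma\in\Gamma,\ v\in\mathcal V .$$

We fix a symmetric target configuration $p^\star$.

An *infinitesimal motion* of $(\mathcal G,p^\star)$ is a vector $u$ such that $\langle p^\star_v-p^\star_w,u_v-u_w\rangle=0$ for all $vw\in\mathcal E$. It is *trivial* if $u_v=\xi(p^\star_v)$ for all $v$, for some map $\xi(z)=Sz+b$ with $S$ skew-symmetric. A *self-stress* is a function $\omega:\mathcal E\to\mathbb R$ for which all the resultants

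$$f_v(\omega)=\sum_{w:\,vw\in\mathcal E}\omega_{vw}(p^\star_v-p^\star_w)$$

vanish.

**Definition 1.** The framework $(\mathcal G,p^\star)$ is *$\tau(\Gamma)$-symmetric infinitesimally rigid* if all its symmetric infinitesimal motions are trivial. It is *$\tau(\Gamma)$-symmetric isostatic* if, in addition, zero is the only self-stress that is constant on edge orbits.

We adopt the two standing assumptions of [3].

**Assumption 1.** The group $\Gamma$ acts freely on $\mathcal V$.

**Assumption 2.** Every vertex orbit induces a connected subgraph of $\mathcal G$.

### B. The control

Choose a set $\mathcal V_0$ containing one vertex from each vertex orbit. Choose a set $\mathcal E_0$ containing one edge from each edge orbit, each of the form $k=i\gamma(j)$ with $i,j\in\mathcal V_0$ (possibly $i=j$). For such an edge, put

$$D_kp=p_i-\tau(\gamma)p_j .$$

Let $\mathcal T\subseteq\mathcal E$ consist of the edges of one connected spanning subgraph of each vertex orbit, oriented arbitrarily. In [3, Thm. 4] these subgraphs are trees. For $vw\in\mathcal T$, let $\gamma_{vw}$ be the element of $\Gamma$ sending $v$ to $w$.

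The distance errors and symmetry errors are

$$\sigma_k(p)=\|D_kp\|^2-\|D_kp^\star\|^2\quad(k\in\mathcal E_0),\qquad q_{vw}(p)=p_w-\tau(\gamma_{vw})p_v\quad(vw\in\mathcal T).$$

Together they form the *orbit error* $\bar e=(\sigma,q)$. The closed loop of [3] is

$$\dot p=-\nabla F(p),\qquad F=\tfrac14\|\sigma\|^2+\tfrac12\|q\|^2. \tag{1}$$

The *orbit error system* of [3] describes the evolution of $\bar e(t)=\bar e(p(t))$ along (1). We will estimate this signal without writing down its differential equation.

**Lemma 1.** *A vector $x$ satisfies $q(x)=0$ if and only if it is symmetric.*

*Proof.* Symmetric vectors clearly satisfy $q(x)=0$. Conversely, let $q(x)=0$. Following a path in $\mathcal T$ from $v$ to $\gamma(v)$ gives $x_{\gamma(v)}=\tau(\gamma')x_v$ for some $\gamma'\in\Gamma$ with $\gamma'(v)=\gamma(v)$. Freeness gives $\gamma'=\gamma$. ∎

## III. Forced Symmetric Formation Stabilization

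Let $K$ be the group of Euclidean isometries of $\mathbb R^d$ that commute with every $\tau(\gamma)$. It acts on configurations by moving all agents at once. Put

$$\mathcal P=\{gp^\star: g\in K\},\qquad \delta(p)=\min_{g\in K}\|p-gp^\star\| .$$

The minimum is attained because $K$ is closed and the norm tends to infinity with the translation part of $g$. The members of $\mathcal P$ are symmetric and congruent to $p^\star$. They are the copies of the target referred to above, and $\delta$ is the distance to $\mathcal P$.

For $g\in K$ we have

$$\|gp_v-\tau(\gamma)gp_w\|=\|gp_v-g\tau(\gamma)p_w\|=\|p_v-\tau(\gamma)p_w\|.$$

Hence $F$ is $K$-invariant, and so are $\|\nabla F\|$ and $\delta$.

### A. The potential near the target

**Lemma 2.** *If $(\mathcal G,p^\star)$ is $\tau(\Gamma)$-symmetric infinitesimally rigid, then there are $\lambda,\varepsilon>0$ such that*

$$\lambda\,\delta(p)^2\ \le\ F(p)\ \le\ \delta(p)\,\|\nabla F(p)\|\qquad\text{whenever }\delta(p)\le\varepsilon. \tag{2}$$

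*Proof.* By invariance we may assume that $p=p^\star+x$ with $\|x\|=\delta(p)$. Then $\sigma_k(p)=2\langle D_kp^\star,D_kx\rangle+\|D_kx\|^2$ and $q(p)=q(x)$. So the polynomial $F(p^\star+x)$ consists of the positive semidefinite quadratic form

$$H(x)=\sum_{k\in\mathcal E_0}\langle D_kp^\star,D_kx\rangle^2+\tfrac12\|q(x)\|^2$$

and terms of degree three and four.

We claim that $x\perp\ker H$. Let $H(u)=0$. Then $u$ is symmetric by Lemma 1. Thus $\langle p^\star_v-p^\star_w,u_v-u_w\rangle$ is constant on each edge orbit, and on the representative $k$ it equals $\langle D_kp^\star,D_ku\rangle=0$. By rigidity, $u_v=\xi(p^\star_v)$ for a map $\xi(z)=Sz+b$ with $S$ skew-symmetric.

Since $u$ and $p^\star$ are symmetric, each map $\tau(\gamma)^{-1}\circ\xi\circ\tau(\gamma)$ also sends every $p^\star_v$ to $u_v$, and it has the same form as $\xi$. Replacing $\xi$ by the average of these maps, we may assume that $\xi$ commutes with every $\tau(\gamma)$. The flow $g_s$ of the vector field $\xi$ then lies in $K$. Hence $\|p-g_sp^\star\|^2$ is smallest at $s=0$, where its derivative is $-2\langle x,u\rangle$. This proves the claim.

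Choose $\lambda>0$ such that $H(y)\ge2\lambda\|y\|^2$ for all $y\perp\ker H$. By Euler's identity for homogeneous polynomials, $\langle\nabla F(p),x\rangle=2H(x)+O(\|x\|^3)$. Therefore

$$F(p)\qquad\text{and}\qquad\langle\nabla F(p),x\rangle-F(p)$$

both equal $H(x)+O(\|x\|^3)$, with constants independent of $p$. Both are thus at least $\lambda\|x\|^2$ when $\|x\|\le\varepsilon$, for a sufficiently small fixed $\varepsilon$. The first bound is the left half of (2). The second gives the right half by the Cauchy–Schwarz inequality. ∎

### B. Exponential stability and the number of edges

We now present the main result. It contains [3, Thm. 4], which is estimate (3) for an isostatic target and spanning trees.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(\mathcal G,p^\star)$ be a $\tau(\Gamma)$-symmetric infinitesimally rigid framework in $\mathbb R^d$. Then there are $\lambda>0$ and an open neighborhood $U$ of $\mathcal P$ such that every solution of (1) starting in $U$ stays in $U$ for all $t\ge0$ and satisfies*

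$$\|\bar e(t)\|\le\sqrt2\,e^{-\lambda t/2}\,\|\bar e(0)\| . \tag{3}$$

*Moreover, $p(t)$ converges exponentially to a symmetric configuration congruent to $p^\star$.*

*Proof.* Along any solution, $\dot F=-\|\nabla F\|^2=-\|\dot p\|^2$. Since $F\ge0$, the Cauchy–Schwarz inequality gives

$$\|p(t)-p(s)\|^2\le(t-s)\,F(p(s))\qquad(0\le s\le t). \tag{4}$$

In particular, solutions exist for all $t\ge0$.

Take $\lambda,\varepsilon$ from Lemma 2 and let

$$U=\{p:\ \delta(p)<\varepsilon,\ F(p)<\lambda\varepsilon^2\}.$$

By (2), $F\ge\lambda\varepsilon^2$ wherever $\delta=\varepsilon$. As $F$ does not increase, no solution leaves $U$. In $U$, (2) gives

$$\lambda F^2\le\lambda\delta^2\|\nabla F\|^2\le F\|\nabla F\|^2 .$$

Hence $\dot F\le-\lambda F$, and so $F(p(t))\le e^{-\lambda t}F(p(0))$. Since $\frac14\|\bar e\|^2\le F\le\frac12\|\bar e\|^2$, this proves (3).

Finally, applying (4) on consecutive unit intervals gives, for $t\ge s$,

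$$\|p(t)-p(s)\|\le\sum_{m\ge0}F(p(s+m))^{1/2}\le\frac{e^{-\lambda s/2}}{1-e^{-\lambda/2}}\,F(p(0))^{1/2}. \tag{5}$$

Thus $p(t)$ converges exponentially. Its limit lies in $\mathcal P$ because $\lambda\delta^2\le F\to0$. ∎

Self-stresses are needed only to count the edges. The planar case of the next statement is [3, Thm. 5].

**Theorem 2.** *In the setting of Theorem 1, suppose that $(\mathcal G,p^\star)$ is $\tau(\Gamma)$-symmetric isostatic and that $\mathcal T$ consists of spanning trees. Then the control (1) uses at most*

$$|\mathcal E_0|+|\mathcal T|\le\Big(1+\frac{d-1}{|\Gamma|}\Big)n$$

*edges. For $d=2$ the bound is $(1+1/|\Gamma|)n$.*

*Proof.* The functions $\omega$ that are constant on edge orbits form a space of dimension $|\mathcal E_0|$. The linear map $\omega\mapsto(f_v(\omega))_{v\in\mathcal V}$ sends them to symmetric vectors, which form a space of dimension $d|\mathcal V_0|$. This map is injective by Definition 1, so $|\mathcal E_0|\le d|\mathcal V_0|$. It remains to note that $|\mathcal T|=n-|\mathcal V_0|$ and $|\mathcal V_0|=n/|\Gamma|$. ∎

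This completes the proof of the main results. The rest of the section is supplementary.

**Remark 1.** Freeness enters the proof of Theorem 1 only through Lemma 1. For a non-free action, choose any $\gamma_{vw}$ sending $v$ to $w$. Append to $q$ the components $p_i-\tau(\eta)p_i$ for all $i\in\mathcal V_0$ and all $\eta\in\Gamma$ fixing $i$. These need no communication. In the proof of Lemma 1, take $v=i\in\mathcal V_0$. Then $\gamma^{-1}\gamma'$ fixes $i$, so $x_{\gamma(i)}=\tau(\gamma')x_i=\tau(\gamma)x_i$ for every $\gamma$, and $x$ is symmetric. Hence Theorem 1 holds for this augmented control without Assumption 1. The non-free case was left for future work in [3].

### C. Formations with centroid consensus

To let the agents choose the center of symmetry, [3] gives each agent an estimate $r_v\in\mathbb R^d$ of it and evaluates the control at the shifted state $c=p-r$:

$$\dot p=-\nabla F(c),\qquad \dot r=-(L\otimes I_d)\,r . \tag{6}$$

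Here $L$ is the Laplacian of $\mathcal G$. The average of the $r_v$ is conserved, and we write $\mathbf r^\star$ for the stack of $n$ copies of it. The analysis in [3, Thm. 6] uses input-to-state stability and a theorem on cascades. Here it is enough to add one term to $F$.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal G$ be connected. There are $C,\mu>0$ such that, if $\delta(c(0))$ and $\|r(0)-\mathbf r^\star\|$ are sufficiently small, the signal $y=(\bar e(c),\,r-\mathbf r^\star)$ satisfies $\|y(t)\|\le Ce^{-\mu t}\|y(0)\|$ along (6). Moreover, $p(t)$ converges exponentially to a point of $\mathcal P+\mathbf r^\star$.*

*Proof.* Let $\Phi=\frac12r^T(L\otimes I_d)r$ and $W=F(c)+\Phi$. Since $\mathcal G$ is connected, $W$ lies between two positive multiples of $\|y\|^2$. We have

$$\dot W=-\|\dot p\|^2+\langle\dot p,\dot r\rangle-\|\dot r\|^2\le-\tfrac12\big(\|\dot p\|^2+\|\dot r\|^2\big).$$

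So (4) holds with $(p,r)$ and $2W$ in place of $p$ and $F$. As before, the set $\{\delta(c)<\varepsilon,\ W<\lambda\varepsilon^2\}$ is forward invariant, and on it $\|\dot p\|^2\ge\lambda F(c)$. Also $\|\dot r\|^2\ge2\nu\Phi$, where $\nu>0$ is a lower bound for the non-zero eigenvalues of $L$. Hence $\dot W\le-\min\{\lambda/2,\nu\}\,W$, and we conclude as in Theorem 1. ∎

### D. Initial conditions with small error

The coefficients of the orbit error system depend on $p$, and $\bar e$ does not determine $p$ even up to congruence. One may therefore ask whether exponential decay holds from every configuration with small error. The flip ambiguities mentioned in [3] rule this out.

**Example 1.** Let $\mathcal G$ have the edges $12,34,13,24$. Let $\Gamma$ be generated by $(1\,2)(3\,4)$, acting as the reflection in the vertical axis, and take $\mathcal V_0=\{1,3\}$. The target is the trapezoid

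$$p^\star=\big((-1,4),(1,4),(-4,0),(4,0)\big).$$

Its symmetric infinitesimal motions are the vertical translations. In a self-stress, vertical equilibrium gives $\omega_{13}=\omega_{24}=0$, and then $\omega_{12}=\omega_{34}=0$. So the target is $\tau(\Gamma)$-symmetric isostatic, and both assumptions hold.

For $0<h<2$, the crossed configuration

$$p^h=\big((1,h),(-1,h),(-4,0),(4,0)\big)$$

has $\|\bar e\|=h^2$. At any zero of $F$, agents $1$ and $3$ have horizontal coordinates $\pm1$ and $\pm4$ and are at distance $5$. Their heights therefore differ by $0$ or $4$, so $p^h$ is at distance at least $h/\sqrt2$ from every zero of $F$.

Suppose that $\|\bar e(t)\|\le Ce^{-\mu t}\|\bar e(0)\|$ held from $p^h$ for all small $h$, with fixed $C,\mu>0$. Summing (4) as in (5) would show that $p(t)$ converges to a zero of $F$ within $O(h^2)$ of $p^h$. This is a contradiction.

The proof of [3, Thm. 4] starts from a sublevel set of the error in which every formation is isostatic. If this supposition is made for all configurations with small error, and not just those near the target, then our result gives the correspondingly stronger conclusion.

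**Corollary 2.** *Let Assumptions 1 and 2 hold, and suppose that $(\mathcal G,z)$ is $\tau(\Gamma)$-symmetric infinitesimally rigid for every zero $z$ of $F$. Then there are $\rho,\lambda>0$ such that (3) holds for every solution of (1) with $F(p(0))<\rho$.*

*Proof.* Let $N$ be the common kernel of the linear maps $q$ and $D_k$, $k\in\mathcal E_0$. Translation by a vector in $N$ preserves $\bar e$ and sends solutions to solutions. So we may assume that $p(0)$ lies in the compact set $B=\{p\in N^\perp:F(p)\le1\}$.

Each zero of $F$ is symmetric and defines the same potential when taken as the target, so Theorem 1 provides a neighborhood of it. Finitely many of these neighborhoods cover the zeros in $B$. On the rest of $B$ we have $F\ge\rho$ for some $\rho\in(0,1]$. Take $\lambda$ to be the least of the finitely many rates. ∎

## IV. Concluding Remarks

Local exponential stability of the control in [3] follows from the single inequality (2). Its left half keeps the agents near the target, and the two halves together make the potential decay. Minimality of the framework and of the orbit subgraphs matters only for the edge count. Redundant constraints may therefore be added without changing the stability proof.
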